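# A Necessary and Sufficient Condition on the Inertia in the Inexact Inertial Proximal Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alvarez and Attouch (2001) asked for a general theory of the choice of parameters in the inertial proximal algorithm. Among all inertial sequences with $0\le\alpha_n\le\alpha<1$, we determine exactly those for which the algorithm converges weakly for every maximal monotone operator with a zero, all steps bounded away from zero and all summable errors. The condition is that the Jacobi matrix with off-diagonal entries $s_n=\alpha_n+\alpha_n\alpha_{n+1}+\cdots$ lie at finite Hilbert–Schmidt distance from the contractive Jacobi matrices. The same condition characterizes convergence for all convex functions with a minimizer and all nonsummable steps. On a finite horizon, the square of this distance gives, up to constants, the logarithm of the largest amplification over all operators and steps. For nonincreasing $\alpha_n$ the condition reads $\sum[\alpha_n-\frac13]_+^2<\infty$, and in infinite dimension it is then necessary even for a constant step.

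*Key Words:* Inertial proximal algorithm, Maximal monotone operator, Weak convergence, Subdifferential, Jacobi matrix, Chain sequence.

*2020 Mathematics Subject Classification:* Primary 47J25; Secondary 47H05, 47B36, 65K10.

## 1 Introduction and preliminaries

Throughout, $H$ is a real Hilbert space with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. The operator $A\subset H\times H$ is maximal monotone, and $J_\lambda=(I+\lambda A)^{-1}$ is its resolvent. The basic example is the subdifferential $\partial\varphi$ of a proper, convex, lower semicontinuous function $\varphi$. Standard facts on these objects can be found in [4].

The inexact inertial proximal algorithm is

$$u_{n+1}=J_{\lambda_{n+1}}\big(u_n+\alpha_n(u_n-u_{n-1})+e_n\big),\quad n\ge1,\qquad u_0,u_1\in H, \tag{1.1}$$

where $\lambda_n>0$ and $e_n\in H$. We call it exact if $e_n\equiv0$. For $\alpha_n\equiv0$ it is the proximal point algorithm [5, 17]. As in [2, 12], **we assume throughout** that

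$$(\alpha_1)\qquad 0\le\alpha_n\le\alpha<1\quad\text{for all }n.$$

Alvarez and Attouch [2] proved that the exact algorithm converges weakly if $A^{-1}(0)\neq\emptyset$, $\inf\lambda_n>0$ and $\sum\alpha_n|u_n-u_{n-1}|^2<\infty$. The last hypothesis involves the iterates, and they verified it for nondecreasing $\alpha_n$ with $\alpha<1/3$. They asked for a treatment of errors and for a general theory of the choice of $\alpha_n$ and $\lambda_n$. Khatibzadeh and Ranjbar [12] admitted errors and vanishing steps, but their theorems assume bounded iterates and conditions on $u_n-u_{n-1}$. Conditions on the parameters alone are given in [3, 6, 8, 13], in [11, 14] for inertia applied at every second step, and in [1] for subdifferentials. All of them are sufficient conditions, and we know of no published one that is also necessary.

In this paper we find the exact condition. Put

$$s_n=\alpha_n+\alpha_n\alpha_{n+1}+\alpha_n\alpha_{n+1}\alpha_{n+2}+\cdots,\qquad t_n=1+s_n,$$

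so that $s_n=\alpha_nt_{n+1}$ and $1\le t_n\le(1-\alpha)^{-1}$. With $[r]_+=\max\{r,0\}$, the condition is

$$(\alpha_*)\qquad\text{there are }a_n,b_n\ge0\text{ with }a_n^2+b_n^2=1\text{ and }\sum_{n=1}^\infty[s_n-a_nb_{n+1}]_+^2<\infty .$$

Our main result, Theorem 4.5, says that $(\alpha_*)$ holds if and only if (1.1) converges weakly for every $A$ with a zero, all steps bounded away from zero and all summable errors. If $(\alpha_*)$ fails, there is an unbounded exact sequence for a smooth convex function on $\ell^2$ with a minimizer and suitable increasing steps. The criterion concerns guarantees that are uniform in the steps. For a step sequence fixed in advance, we prove necessity only when $\alpha_n$ is nonincreasing and $\lambda_n$ is nondecreasing.

The square in $(\alpha_*)$ is the central point. A direct energy argument needs summable excesses $[s_n-a_nb_{n+1}]_+$. We show that the dissipated energy always controls $|u_n-u_{n-1}|^4$, and this absorbs square summable excesses. A matching construction shows that nothing more can be absorbed.

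Several tools come from earlier work. The weights $t_n$ are those of Attouch and Cabot [3]. The sequences $a_n^2b_{n+1}^2$ are the chain sequences of Wall [18]. For $\alpha_n\equiv1/3$, (1.1) is the two-step backward differentiation formula, and our energy reduces to the one in Dahlquist's theory of G-stability [7]. Iterates that follow a curve on the unit sphere appear in counterexamples to strong convergence, in [10] and, with inertia, in [9]. Here we use such a curve to produce growth.

Section 2 contains the stability estimate and an ergodic theorem. Section 3 derives weak and strong convergence from $(\alpha_*)$ and gives examples. Section 4 proves necessity and the two-sided estimate of the amplification. Section 5 treats constant steps. We first fix notation and collect three lemmas.

**Notation 1.1.** The letter $C$ denotes positive constants that depend only on $\alpha$, and $\kappa=(1+\alpha)/2$. We write $Au_{n+1}$ for the element $\lambda_{n+1}^{-1}(u_n+\alpha_n(u_n-u_{n-1})+e_n-u_{n+1})$ of $A(u_{n+1})$. We use the conditions

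$$(\Lambda_0)\ \inf\lambda_n>0,\qquad(\Lambda_1)\ \sum\lambda_n=\infty,\qquad(\Lambda_4)\ \sum\lambda_n^4=\infty,\qquad(E)\ \sum|e_n|<\infty .$$

For a finitely supported real sequence $x=\{x_n\}_{n\ge1}$ and for $1\le m<N$, let

$$Q(x)=2\sum s_nx_nx_{n+1}-\sum x_n^2,\qquad\Delta(m,N)=\min\sum_{n=m}^{N-1}[s_n-a_nb_{n+1}]_+^2 ,$$

where the minimum is over all $a_n,b_n\ge0$ with $a_n^2+b_n^2=1$. For any sequence $x$, let $Q_N(x)=Q(x_1,\dots,x_N,0,\dots)$.

**Lemma 1.2.** [15, 16] *Let $S\subset H$ be nonempty and suppose that $\lim|u_n-p|$ exists for each $p\in S$. Let $\{w_n\}$ be either $\{u_n\}$ or its sequence of averages with positive nonsummable weights. If all weak cluster points of $\{w_n\}$ lie in $S$, then $w_n$ converges weakly to a point of $S$.*

**Lemma 1.3.** *If $y_n,f_n\ge0$ and $y_{n+1}\le\alpha y_n+f_n$, then for $1\le q\le\infty$*

$$(1-\alpha)\|(y_1,\dots,y_N)\|_q\le y_1+\|(f_1,\dots,f_{N-1})\|_q .$$

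This follows from the triangle inequality.

**Lemma 1.4.** (a) *For $1\le m<N$ there is a sequence $x$ supported in $\{m,\dots,N\}$ such that*

$$0\le x_n\le C,\qquad Q(x)=\sum x_n^4\ge(1-\alpha)^2\Delta(m,N).$$

(b) *Condition $(\alpha_*)$ is equivalent to $\sup_N\Delta(1,N)<\infty$. It is also equivalent to the existence of $K$ such that*

$$Q(x)\le K\Big(\sum x_n^4\Big)^{1/2}\quad\text{for all finitely supported }x\ge0. \tag{1.2}$$

*Proof.* (a) Let $x$ maximize $Q(x)-\frac12\sum x_n^4$ among the nonnegative sequences supported in $\{m,\dots,N\}$. Comparison with multiples of $x$ gives $Q(x)=\sum x_n^4$. If $x\ne0$, its largest entry satisfies $x_n+x_n^3=s_{n-1}x_{n-1}+s_nx_{n+1}$, with $s_0x_0=0$. Hence $x_n\le C$.

Let $y\ge0$ be supported in the same set, and put $\tilde x_n=(x_n^2+\tau y_n^2)^{1/2}$ for $\tau>0$. By the Cauchy–Schwarz inequality, $Q(\tilde x)\ge Q(x)+\tau Q(y)$. Using the maximality of $x$ and letting $\tau\to0$, we get $Q(y)\le\sum x_n^2y_n^2$. Therefore, with

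$$s_n'=s_n(1+x_n^2)^{-1/2}(1+x_{n+1}^2)^{-1/2},$$

the form $\sum_{m}^{N}y_n^2-2\sum_m^{N-1}s_n'y_ny_{n+1}$ is positive semidefinite. Completing squares from left to right, we write it as

$$\sum_{n=m}^{N-1}(a_ny_n-b_{n+1}y_{n+1})^2+a_N^2y_N^2,\qquad a_n,b_n\ge0,\quad b_m=0 .$$

Then $a_n^2+b_n^2=1$ and $a_nb_{n+1}=s_n'$. Since $s_n-s_n'\le s_n(x_n^2+x_{n+1}^2)/2$, we obtain $\Delta(m,N)\le(1-\alpha)^{-2}\sum x_n^4$.

(b) From $2a_nb_{n+1}x_nx_{n+1}\le a_n^2x_n^2+b_{n+1}^2x_{n+1}^2$ we get $Q(x)\le2\sum[s_n-a_nb_{n+1}]_+x_nx_{n+1}$ for $x\ge0$. So $(\alpha_*)$ implies (1.2). By (a), (1.2) implies $\Delta(1,N)\le K^2(1-\alpha)^{-2}$. Finally, if $\Delta(1,N)$ is bounded, a pointwise limit of minimizers along a subsequence satisfies $(\alpha_*)$. $\square$

The tridiagonal symmetric matrix with zero diagonal and off-diagonal entries $\min\{s_n,a_nb_{n+1}\}$ has norm at most one. Together with (1.2), this shows that $(\alpha_*)$ holds exactly when the corresponding matrix with entries $s_n$ is a Hilbert–Schmidt perturbation of a contraction of the same form.

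## 2 Boundedness and Ergodic Convergence

We call $v_{m-1},v_m,\dots,v_N\in H$ *dissipative* if

$$\mu_n:=\big(v_n+\alpha_n(v_n-v_{n-1})-v_{n+1},\,v_{n+1}\big)\ge0\qquad(m\le n<N),$$

and we use the same term for infinite sequences. If $e_n=0$ for $n\ge m$, monotonicity gives two examples: $u_n-p$ with $p\in A^{-1}(0)$, and the difference of two solutions of (1.1).

Fix any $a_n,b_n\ge0$ with $a_n^2+b_n^2=1$. Put $\varepsilon_n=[s_n-a_nb_{n+1}]_+$ and $\bar s_n=s_n-\varepsilon_n$, so that $0\le\bar s_n\le a_nb_{n+1}$. For a dissipative sequence $\{v_n\}_{n\ge m-1}$ and $n\ge m$, define

$$d_n=v_n-v_{n-1},\qquad h_n=(v_n,d_n),\qquad L_n=s_n(d_n,d_{n+1}),\qquad M_n=\max_{m-1\le i\le n}|v_i|,$$

$$V_n=|v_n|^2+2s_nh_n+a_n^2|d_n|^2,$$

$$D_n=a_n^2|d_n|^2-2\bar s_n(d_n,d_{n+1})+b_{n+1}^2|d_{n+1}|^2\ge0,\qquad R_n=D_n+\mu_n .$$

**Lemma 2.1.** *For $n\ge m$ we have $M_{n+1}\le3M_n$ and*

$$V_{n+1}-V_n\le-R_n+\varepsilon_n\big(|d_n|^2+|d_{n+1}|^2\big). \tag{2.1}$$

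*Proof.* Dissipativity gives $|v_{n+1}|\le|v_n+\alpha_nd_n|\le3M_n$. By definition, $h_{n+1}+\mu_n=\alpha_n(d_n,v_{n+1})$. Multiplying by $t_{n+1}$, we get

$$t_{n+1}(h_{n+1}+\mu_n)=s_n(d_n,v_{n+1})=s_nh_n+L_n. \tag{2.2}$$

Since $|v_{n+1}|^2-|v_n|^2=2h_{n+1}-|d_{n+1}|^2$, it follows that

$$\begin{aligned}V_{n+1}-V_n&=2t_{n+1}h_{n+1}-2s_nh_n-a_n^2|d_n|^2-b_{n+1}^2|d_{n+1}|^2\\&=-D_n-2t_{n+1}\mu_n+2\varepsilon_n(d_n,d_{n+1}).\end{aligned}$$

This implies (2.1). $\square$

The form $D_n$ may be degenerate, so it need not dominate $|d_n|^2$. The next lemma is the substitute for such a bound.

**Lemma 2.2.** *For $n\ge m+3$,*

$$|d_n|^2\le CM_{n+1}\sum_{i=n-3}^{n}\big(R_i^{1/2}+\varepsilon_iM_{n+1}\big). \tag{2.3}$$

*Proof.* Let $M=M_{n+1}$. For real numbers, write $X\approx Y$ if $|X-Y|$ is bounded by the right side of (2.3) for some $C$. This relation is preserved under multiplication by numbers of modulus at most $C$.

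Let $n-3\le i\le n$. Since $\mu_i\le4M^2$, we have $\mu_i\le2MR_i^{1/2}$, so $\mu_i\approx0$. Expanding the squares and using $\bar s_i\le a_ib_{i+1}$, we see that $|a_i^2d_i-\bar s_id_{i+1}|^2$ and $|b_{i+1}^2d_{i+1}-\bar s_id_i|^2$ are at most $D_i$. Hence

$$|a_i^2d_i-s_id_{i+1}|,\quad|b_{i+1}^2d_{i+1}-s_id_i|\ \le\ R_i^{1/2}+2\varepsilon_iM. \tag{2.4}$$

Taking inner products with $d_i$ and $d_{i+1}$, we obtain

$$L_i\approx a_i^2|d_i|^2\approx b_{i+1}^2|d_{i+1}|^2,\qquad s_i^2L_i\approx s_i^2b_{i+1}^2|d_{i+1}|^2\approx a_i^2b_{i+1}^2L_i. \tag{2.5}$$

The first equality in (2.2) and the second bound in (2.4) give $t_{i+1}h_{i+1}\approx b_{i+1}^2h_{i+1}$. Now $t_{i+1}-b_{i+1}^2=s_{i+1}+a_{i+1}^2$ is a sum of two nonnegative numbers. Therefore

$$s_{i+1}h_{i+1}\approx0,\qquad a_{i+1}^2h_{i+1}\approx0\qquad(n-3\le i\le n). \tag{2.6}$$

For $n-2\le i\le n$, (2.2) and (2.6) give $L_i\approx h_{i+1}$, and so

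$$s_{i+1}L_i\approx0,\qquad a_{i+1}^2L_i\approx0\qquad(n-2\le i\le n). \tag{2.7}$$

Now let $i\in\{n-1,n\}$. By (2.5) and (2.7),

$$b_i^2L_i\approx a_i^2b_i^2|d_i|^2\approx a_i^2L_{i-1}\approx0 .$$

Combining this with (2.5) and (2.7), we get

$$\alpha_i^2L_i\approx\alpha_i^2(1+s_{i+1})^2L_i=s_i^2L_i\approx(1-b_i^2)(1-a_{i+1}^2)L_i\approx L_i .$$

By $(\alpha_1)$, it follows that $L_{n-1}\approx0$ and $L_n\approx0$. Finally, $|d_n|^2=(a_n^2+b_n^2)|d_n|^2\approx L_n+L_{n-1}\approx0$. $\square$

**Proposition 2.3.** *Let $v_{m-1},\dots,v_N$ be dissipative, $N>m$, and let $\mathcal E=\sum_{n=m}^{N-1}\varepsilon_n^2$. Then*

$$M_N^2+\sum_{n=m}^{N-1}\mu_n+\Big(\sum_{n=m}^N|d_n|^4\Big)^{1/2}\le Ce^{C\mathcal E}\max\{|v_{m-1}|^2,|v_m|^2\}.$$

*Proof.* Replace $\alpha_n$ by $0$ for $n\ge N$, and put $v_n=v_N$ for $n>N$. The extended sequence is dissipative for the new parameters. The numbers $s_n$ and $\varepsilon_n$ do not increase, and they vanish for $n\ge N$. Moreover $V_n=|v_N|^2$ and $R_n=0$ for $n>N$. We apply the two lemmas to these data.

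For $n\ge m+3$, (2.3), the bound $M_{i+1}\le3M_i$ and Young's inequality give

$$\varepsilon_n\big(|d_n|^2+|d_{n+1}|^2\big)\le C\varepsilon_nM_n\sum_{i=n-3}^{n+1}\big(R_i^{1/2}+\varepsilon_iM_i\big)\le\sum_{i=n-3}^{n+1}\Big(\frac{R_i}{10}+C\varepsilon_i^2M_i^2\Big).$$

For $m\le n\le m+2$ the left side is at most $CM_m^2$, and so is $V_m$. Summing (2.1) over $n\ge m$, we obtain

$$|v_N|^2+\frac12\sum_{n\ge m}R_n\le CM_m^2+C\sum_{n=m}^{N-1}\varepsilon_n^2M_n^2. \tag{2.8}$$

This remains true with the original $\varepsilon_n$ on the right. The same argument applies to each initial segment of the sequence, so

$$M_k^2\le CM_m^2+C\sum_{n=m}^{k-1}\varepsilon_n^2M_n^2\qquad(m\le k\le N).$$

The discrete Gronwall inequality gives $M_N^2\le Ce^{C\mathcal E}M_m^2$. Then (2.8) gives $\sum R_n\le C(1+\mathcal E)M_N^2$, and squaring (2.3) gives $\sum|d_n|^4\le C(1+\mathcal E)M_N^4$. $\square$

**Proposition 2.4.** *Assume $(\alpha_*)$ and let $\{u_n\}$ be generated by (1.1).*

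(a) *If $e_n=0$ for large $n$ and $p\in A^{-1}(0)$, then $\lim|u_n-p|$ exists, and*

$$\sum|u_n-u_{n-1}|^4<\infty,\qquad\sum\lambda_n^4|Au_n|^4<\infty,\qquad\sum\lambda_n(Au_n,u_n-p)<\infty .$$

(b) *Let $\{u_n^m\}_n$ be generated from the same data, with $e_n$ replaced by $0$ for $n\ge m$. There is $K$, depending only on $\{\alpha_n\}$, such that*

$$\sup_n|u_n-u_n^m|\le K\sum_{k\ge m}|e_k| .$$

*Proof.* Take $a_n,b_n$ as in $(\alpha_*)$.

(a) Apply Proposition 2.3 to a tail of $v_n=u_n-p$ and let $N\to\infty$. This gives boundedness and the convergence of the first and third series. The second converges because $\lambda_{n+1}Au_{n+1}=\alpha_nd_n-d_{n+1}$ for large $n$. By the Cauchy–Schwarz inequality, the last term of (2.1) is summable. Hence the bounded sequence $V_n$ converges. Since $d_n\to0$, so does $|v_n|^2$.

(b) The sequence $v_n=u_n^{k+1}-u_n^k$ vanishes for $n\le k$, satisfies $|v_{k+1}|\le|e_k|$, and $\{v_n\}_{n\ge k}$ is dissipative. Proposition 2.3 gives $\sup_n|v_n|\le K|e_k|$. Sum over $k\ge m$ and use $u_n^k=u_n$ for $k\ge n$. $\square$

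**Remark 2.5.** Boundedness passes to uniform limits of sequences. So does weak or strong convergence to a point of the closed set $A^{-1}(0)$, for a sequence or for its weighted averages. Thus, in proving these properties under $(\alpha_*)$ and $(E)$, we may assume that $e_n=0$ for large $n$.

**Theorem 2.6.** *Assume $(\alpha_*)$, $(\Lambda_1)$ and $(E)$. Then $\{u_n\}$ is bounded if and only if $A^{-1}(0)\ne\emptyset$. In that case*

$$w_n=\Big(\sum_{k=2}^nt_k\lambda_k\Big)^{-1}\sum_{k=2}^nt_k\lambda_ku_k$$

*converges weakly to a zero of $A$.*

*Proof.* Let $p\in A^{-1}(0)$ and use Remark 2.5. By Proposition 2.4, $u_n$ and $z_n=u_n+s_n(u_n-u_{n-1})$ are bounded. For large $k$ we have $z_{k-1}-z_k=t_k\lambda_kAu_k$. Hence, for $[x,y]\in A$, monotonicity gives

$$t_k\lambda_k(y,u_k-x)\le t_k\lambda_k(Au_k,u_k-p)+(z_{k-1}-z_k,p-x).$$

The partial sums of the right side are bounded. So every weak cluster point $w$ of $\{w_n\}$ satisfies $(y,w-x)\le0$. By maximality $0\in Aw$, and Lemma 1.2 applies.

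Conversely, let $|u_n|\le r$ for all $n$, and let $B$ be the sum of $A$ and the normal cone to the ball $\{|u|\le r+1\}$. Since $u_2\in D(A)$ is interior to the ball, $B$ is maximal monotone. It has a zero because its domain is bounded. It also generates the same sequence $\{u_n\}$. By the first part, $w_n$ converges weakly to a zero of $B$ of norm at most $r$, which is a zero of $A$. $\square$

## 3 Convergence in the Presence of Errors

In the next three proofs we use Remark 2.5 and Proposition 2.4(a).

**Theorem 3.1.** *Assume $A^{-1}(0)\ne\emptyset$, $(\alpha_*)$, $(\Lambda_0)$ and $(E)$. Then $u_n$ converges weakly to a zero of $A$.*

*Proof.* We have $Au_n\to0$. By demiclosedness of $A$, all weak cluster points of $\{u_n\}$ are zeros. Apply Lemma 1.2. $\square$

**Theorem 3.2.** *Let $A=\partial\varphi$, where $\varphi$ has a minimizer. Assume $(\alpha_*)$, $(\Lambda_1)$ and $(E)$. Then $u_n$ converges weakly to a minimizer of $\varphi$.*

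*Proof.* The subdifferential inequality gives $\sum_{n\ge2}\lambda_n(\varphi(u_n)-\min\varphi)<\infty$. Fix $\eta>0$. The closed convex set $S_\eta=\{\varphi\le\min\varphi+\eta\}$ then contains $u_n$ for infinitely many $n$.

If $n$ is large and $u_n\notin S_\eta$, let $m$ be the last index before $n$ with $u_m\in S_\eta$. Then $m\to\infty$ as $n\to\infty$. For $m<k\le n$,

$$(Au_k,u_k-u_m)\ge\varphi(u_k)-\varphi(u_m)>0 .$$

So $\{u_k-u_m\}_{k=m-1}^n$ is dissipative. Proposition 2.3 gives $|u_n-u_m|\le K|u_m-u_{m-1}|$, with $K$ independent of $m$ and $n$. Thus $\operatorname{dist}(u_n,S_\eta)\to0$, and all weak cluster points lie in $S_\eta$. Since $\eta$ is arbitrary, Lemma 1.2 applies. $\square$

**Theorem 3.3.** *Assume $A^{-1}(0)\neq\emptyset$, $(\alpha_*)$ and $(E)$. Then $u_n$ converges strongly to a zero of $A$ in each of the following cases:*

(a) *$A$ is strongly monotone and $(\Lambda_1)$ holds;*

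(b) *$J_1$ is compact and $(\Lambda_4)$ holds.*

*Proof.* Since $\lim|u_n-p|$ exists for each zero $p$, it is enough to find a subsequence that converges strongly to a zero. In case (a), use $\sum\lambda_n|u_n-p|^2<\infty$. In case (b), $Au_{n_j}\to0$ along a subsequence. Then $u_{n_j}=J_1(u_{n_j}+Au_{n_j})$ has a strong cluster point, and this point is a zero. $\square$

**Proposition 3.4.** (a) *If $\sum[\alpha_n-\frac13]_+^2<\infty$, then $(\alpha_*)$ holds. In particular, it holds for every sequence in $[0,\frac13]$.*

(b) *If $\{\alpha_n\}$ has period $P$, then $(\alpha_*)$ holds if and only if $2\sum_{n=1}^Ps_nX_nX_{n+1}\le\sum_{n=1}^PX_n^2$ for every $P$-periodic $X\ge0$. For $P=2$ this means $\alpha_1+\alpha_2+3\alpha_1\alpha_2\le1$.*

*Proof.* (a) Iterating $s_n-\frac12=\frac32(\alpha_n-\frac13)+\alpha_n(s_{n+1}-\frac12)$ gives

$$[s_n-\tfrac12]_+\le\tfrac32\sum_{j\ge0}\alpha^j[\alpha_{n+j}-\tfrac13]_+ .$$

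The right side is square summable, so we can take $a_n=b_n=2^{-1/2}$.

(b) Suppose the periodic inequality holds. Given a finitely supported $x\ge0$, let $X_n^2$ be the sum of $x_k^2$ over $k\equiv n \pmod P$. The Cauchy–Schwarz inequality gives $Q(x)\le0$, so (1.2) holds. If the periodic inequality fails for some $X$, then $Q_N(X)$ grows linearly in $N$, which contradicts (1.2). For $P=2$ the inequality says $s_1+s_2\le1$, and $s_1+s_2=(\alpha_1+\alpha_2+2\alpha_1\alpha_2)/(1-\alpha_1\alpha_2)$. $\square$

## 4 Necessity of the Condition

We construct iterates that turn about the origin through angles of about $x_n$. The following lemma estimates their growth.

**Lemma 4.1.** *Let $x_n\ge0$, $\ell_1=0$ and $\ell_{n+1}=\log(1+\alpha_n\omega_n)$, where*

$$\omega_n\ge0,\qquad y_n-\tfrac12y_n^2\le\omega_n\le y_n,\qquad y_n=\ell_n+x_nx_{n+1}.$$

*There is $C_1$, depending only on $\alpha$, such that for $N\ge2$*

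$$\sum_{n=1}^N(2\ell_n-x_n^2)\ \ge\ F_N(x):=Q_N(x)-C_1\Big(1+\sum_{n=1}^Nx_n^4\Big).$$

*Proof.* We have $\alpha_ny_n-y_n^2\le\ell_{n+1}\le\alpha_ny_n$. The upper bound and Lemma 1.3 give $\sum_{n<N}y_n^2\le C\sum_{n\le N}x_n^4$. The lower bound, multiplied by $t_{n+1}$, gives

$$\ell_{n+1}+s_{n+1}\ell_{n+1}-s_n\ell_n\ge s_nx_nx_{n+1}-Cy_n^2 .$$

Sum over $n<N$ and use $s_N\ell_N\le C(1+y_{N-1}^2)$. $\square$

We call a sequence $x$ *forward* if it is positive and bounded and $x_{n+1}>\alpha_nx_n$ for all $n$.

**Lemma 4.2.** (a) *For each $N\ge2$ there is a forward $x$ with $F_N(x)\ge C^{-1}\Delta(1,N)-C$.*

(b) *If $(\alpha_*)$ fails, there is a forward $x$ with $\sup_NF_N(x)=\infty$ and $\sum x_n^4=\infty$.*

*Proof.* Let $0\le\xi_n\le C$, and define $\xi_1'=\xi_1$ and $\xi_{n+1}'=\max\{\xi_{n+1},\alpha_n\xi_n'\}$. Pass from $\xi$ to $\xi'$ by raising one coordinate at a time, from left to right. While coordinate $n+1$ is being raised, its value is at most $\alpha_n\xi_n'\le s_n\xi_n'$. So the corresponding partial derivative of $Q_N$ is nonnegative, and $Q_N(\xi')\ge Q_N(\xi)$ for all $N$. By Lemma 1.3, $\xi_n'\le C$ and $\sum_{n\le N}(\xi_n')^4\le C\sum_{n\le N}\xi_n^4$.

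For $0<\eta\le1$, the sequence $x_n=\eta\xi_n'+\kappa^n$ is forward. Since $\kappa^n$ is summable,

$$F_N(x)\ge\eta^2Q_N(\xi)-C\eta^4\sum_{n\le N}\xi_n^4-C .$$

Fix $\eta$ small, depending only on $\alpha$. Then

$$Q_N(\xi)\ge\sum_{n\le N}\xi_n^4\quad\Longrightarrow\quad F_N(x)\ge\frac{\eta^2}{2}\sum_{n\le N}\xi_n^4-C. \tag{4.1}$$

For (a), take $\xi$ from Lemma 1.4(a) with $m=1$.

For (b), note that $\Delta(m,N)\ge\Delta(1,N)-Cm$, which tends to infinity with $N$ for each $m$. Lemma 1.4(a) therefore gives uniformly bounded sequences $\xi^j\ge0$, supported in successive disjoint intervals, with $Q(\xi^j)=\sum_n(\xi_n^j)^4\ge1$. Let $\xi=\sum_j\xi^j$. The cross terms in $Q$ are nonnegative, so (4.1) applies at the right end of each interval. $\square$

We now define the curve used here and in Section 5. In $L^2(\mathbb R)$, let $U(\tau)$ be the function $r\mapsto(2/\pi)^{1/4}e^{-(r-\tau)^2}$, so that

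$$(U(\tau),U(\tau'))=e^{-(\tau-\tau')^2/2}.$$

Given $x_n>0$, set $\ell_1=0$, $\rho_0=1$, $\tau_0=0$ and

$$e^{\ell_{n+1}}=1+\alpha_n\big(1-e^{-\ell_n-x_nx_{n+1}}\big),\qquad\rho_n=\rho_{n-1}e^{\ell_n-x_n^2/2},\qquad\tau_n=\tau_{n-1}+x_n, \tag{4.2}$$

$$v_n=\rho_nU(\tau_n),\qquad g_{n+1}=v_n+\alpha_n(v_n-v_{n-1})-v_{n+1},\qquad c_n=\alpha_ne^{-\ell_{n+1}-\ell_n-x_nx_{n+1}} . \tag{4.3}$$

Then $\ell_n\ge0$, $0\le c_n\le\alpha_n$ and $(1+\alpha_n)e^{-\ell_{n+1}}=1+c_n$. Substitution gives, for every real $\sigma$,

$$\begin{gathered}\big(g_{n+1},U(\tau_{n+1}+\sigma)\big)=\rho_{n+1}e^{-\sigma^2/2}\,\Gamma_{n+1}(\sigma),\\ \Gamma_{n+1}(\sigma)=(1+c_n)e^{-\sigma x_{n+1}}-c_ne^{-\sigma(x_n+x_{n+1})}-1 .\end{gathered} \tag{4.4}$$

Since $\Gamma_n(0)=0$, and by Lemma 4.1,

$$(g_n,v_n)=0,\qquad2\log|v_n|\ge F_n(x)\qquad(n\ge2). \tag{4.5}$$

**Proposition 4.3.** *Let $x$ be forward. There are a convex function $\varphi$ on $L^2(\mathbb R)\times\mathbb R$, minimal at $0$ and with $1$-Lipschitz gradient, and increasing steps $\lambda_n$, such that an exact sequence for $A=\nabla\varphi$ satisfies*

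$$|u_0|,|u_1|\le\sqrt2,\qquad2\log|u_N|\ge F_N(x)\quad(N\ge2).$$

*The steps may be taken larger than any prescribed sequence.*

*Proof.* For $\sigma\ge0$,

$$1+\Gamma_{n+1}(\sigma)\le e^{-\sigma x_{n+1}}(1+c_n\sigma x_n)\le e^{-\sigma(x_{n+1}-c_nx_n)}\le1 .$$

Hence $(g_n,v_k)\le0$ for $k>n\ge2$.

We add one coordinate to obtain strict inequalities. Let $\beta_n=(1-\alpha)2^{-n}$, $\zeta_0=\zeta_1=1$ and $\zeta_{n+1}=\zeta_n+\alpha_n(\zeta_n-\zeta_{n-1})-\beta_{n+1}$. Then $\zeta_1>\zeta_2>\cdots$, and $\zeta_n\ge1/2$ by Lemma 1.3. Put $u_n=[v_n,\zeta_n]$, and for $n\ge2$ put

$$\hat g_n=[g_n,\beta_n],\qquad f_n(u)=(\hat g_n,u)-\tfrac12\beta_n(\zeta_n+\zeta_{n+1}).$$

These affine functions satisfy $f_n(0)<0$, $f_n(u_n)>0$, and $f_n(u_k)<0$ for $k>n$.

Choose $\lambda_2<\lambda_3<\cdots$ successively, and write $q_n=u_n-\hat g_n/\lambda_n$. For all sufficiently large $\lambda_n$ we have $|\hat g_n|\le\lambda_n$, $f_n(q_n)>0$ and

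$$f_k(q_n)<0,\qquad f_n(q_k)/\lambda_n<f_k(q_k)/\lambda_k\qquad(2\le k<n).$$

The function $\psi=\max\{0,\sup_nf_n/\lambda_n\}$ is convex, $1$-Lipschitz and minimal at $0$. At $q_n$ the supremum is attained by $f_n/\lambda_n$, so $\hat g_n/\lambda_n\in\partial\psi(q_n)$.

Let $\varphi(u)=\min_q\{\psi(q)+\frac12|u-q|^2\}$ be the Moreau envelope of $\psi$. It is convex, minimal at $0$ and has $1$-Lipschitz gradient, and $\nabla\varphi(u_n)=\hat g_n/\lambda_n$. Since $u_{n+1}+\hat g_{n+1}=u_n+\alpha_n(u_n-u_{n-1})$, the sequence $\{u_n\}$ solves (1.1) with $e_n\equiv0$. The estimates follow from (4.2) and (4.5). $\square$

**Proposition 4.4.** *Let $x$ be forward, and let $Au=-iu$ on $H=\mathbb C=\mathbb R^2$. There are positive steps and an exact sequence with $|u_0|,|u_1|\le1$ and $2\log|u_N|\ge F_N(x)$ for $N\ge2$. If $\sum x_n^4=\infty$, these steps satisfy $(\Lambda_4)$.*

*Proof.* This time let $\ell_1=0$, $u_0=1$ and

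$$e^{\ell_{n+1}}=1+\alpha_n\big(1-e^{-\ell_n}+x_nx_{n+1}e^{-\ell_n}\big),\qquad u_n=\frac{e^{\ell_n}}{1-ix_n}\,u_{n-1}.$$

Lemma 4.1 applies, and $2\log|u_n/u_{n-1}|\ge2\ell_n-x_n^2$. This gives the estimate. Next,

$$\frac{u_n+\alpha_n(u_n-u_{n-1})}{u_{n+1}}=e^{-\ell_{n+1}}(1-ix_{n+1})\big(1+\alpha_n-\alpha_ne^{-\ell_n}(1-ix_n)\big)=1-i\lambda_{n+1},$$

where

$$\lambda_{n+1}=e^{-\ell_{n+1}}\big((1+\alpha_n)x_{n+1}-\alpha_ne^{-\ell_n}(x_n+x_{n+1})\big)\ge e^{-\ell_{n+1}}(x_{n+1}-\alpha_nx_n)>0 .$$

So (1.1) holds. Since $x$ is bounded, so is $\{\ell_n\}$, and the last assertion follows from Lemma 1.3. $\square$

We can now state the main theorem.

**Theorem 4.5.** *For a sequence $\{\alpha_n\}$ satisfying $(\alpha_1)$, the following are equivalent.*

(i) *Condition $(\alpha_*)$ holds.*

(ii) *For every $H$ and every maximal monotone $A$ with a zero, every sequence (1.1) satisfying $(\Lambda_0)$ and $(E)$ converges weakly to a zero of $A$.*

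(iii) *For every $H$ and every $A=\partial\varphi$ with a zero, every sequence (1.1) satisfying $(\Lambda_1)$ and $(E)$ converges weakly to a minimizer of $\varphi$.*

(iv) *For every convex $\varphi$ on $\ell^2$ with a minimizer and a $1$-Lipschitz gradient, every exact sequence with increasing steps is bounded.*

(v) *For the rotation $Au=-iu$ of the plane, every exact sequence with positive steps is bounded.*

*Proof.* By Theorems 3.1 and 3.2 and Proposition 2.4(a), (i) implies (ii), (iii) and (v). Each of (ii) and (iii) implies (iv). If (i) fails, take $x$ from Lemma 4.2(b). Then Proposition 4.3 contradicts (iv), since $L^2(\mathbb R)\times\mathbb R$ is isometric to $\ell^2$, and Proposition 4.4 contradicts (v). $\square$

The same estimates describe the instability when $(\alpha_*)$ fails.

**Theorem 4.6.** *Assume $(\alpha_1)$. Let $G_N$ be the supremum of $|u_N-p|$ over all $H$, all $A$, all $p\in A^{-1}(0)$, all positive steps and all exact sequences with $|u_0-p|,|u_1-p|\le1$. Then*

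$$C^{-1}\Delta(1,N)-C\le\log G_N\le C\Delta(1,N)+C\qquad(N\ge2),$$

*where $C$ depends only on $\alpha$. The same bounds hold if $A$ is restricted to $1$-Lipschitz gradients of convex functions, or to the rotation of the plane.*

*Proof.* The upper bound is Proposition 2.3, with $a_n,b_n$ attaining $\Delta(1,N)$. The lower bounds follow from Lemma 4.2(a) and Propositions 4.3 and 4.4. In the convex case, replace $u_n$ by $u_n/\sqrt2$ and $\varphi(u)$ by $\frac12\varphi(\sqrt2u)$. $\square$

**Remark 4.7.** Hypothesis $(\alpha_1)$ cannot be omitted from Theorem 4.5. Let $\alpha_{2k-1}=0$ and $\alpha_{2k}=1+1/k$. Then $s_n=\alpha_n$, and $(\alpha_*)$ holds with $a_{2k}=b_{2k-1}=1$. Take $A=I$ on $\mathbb R$, $\lambda_{2k}=k^2$, $\lambda_{2k+1}=k^{-2}$ and $u_1\ne0$. The exact sequence has nonzero ratios $u_{2k+1}/u_{2k-1}=-1-1/k+O(k^{-2})$. It is therefore unbounded, and (iii) fails.

## 5 Constant Steps

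In Section 4 the steps were chosen together with the counterexample. For subdifferentials this is unavoidable, since the exact algorithm with a constant step and any constant inertia in $[0,1[$ converges when a minimizer exists [1]. For general monotone operators and nonincreasing inertia, we now show that a constant step already forces the condition.

**Theorem 5.1.** *Let $\{\alpha_n\}\subset[0,1[$ be nonincreasing. Fix any nondecreasing sequence of positive steps, for example $\lambda_n\equiv\lambda$. The following are equivalent.*

(i) $\sum[\alpha_n-\frac13]_+^2<\infty$.

(ii) *Condition $(\alpha_*)$ holds.*

(iii) *With these steps, for every $H$ and every maximal monotone $A$ with a zero, every sequence (1.1) satisfying $(E)$ converges weakly to a zero of $A$.*

*If (i) fails, there are a maximal monotone operator $A$ on $L^2(\mathbb R)$ with $0\in A0$ and an exact sequence with these steps such that $|u_n|\to\infty$.*

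*Proof.* Proposition 3.4(a) and Theorem 3.1 give (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii). It remains to prove the last assertion. If (i) fails, then $\delta_n=\alpha_n-\frac13$ is positive and nonincreasing, and $\sum\delta_n^2=\infty$.

*Step 1: choice of $x$.* Let $\eta\in\,]0,1]$ be small. The constants $C$ below do not depend on $\eta$. Put $\gamma_1=(\eta\delta_1)^{1/2}$ and

$$\gamma_{n+1}=\begin{cases}\gamma_n&\text{if }\gamma_n^2\le\eta\delta_n,\\ \kappa\gamma_n&\text{otherwise.}\end{cases}$$

By induction, $\gamma_n^2\ge\kappa^2\eta\delta_n$. At the indices where the second case occurs, the values $\gamma_n$ form a geometric progression. Hence

$$\sum\delta_n\gamma_n^2=\infty,\qquad\sum_{n\le N}\gamma_n^4\le\eta\sum_{n<N}\delta_n\gamma_n^2+C. \tag{5.1}$$

We use (4.2) and (4.3) with $x_1=\frac32\gamma_1$ and

$$x_{n+1}=c_nx_n+\gamma_{n+1}. \tag{5.2}$$

Here $c_n\in[0,\alpha_n]$ depends continuously on $x_{n+1}$, so (5.2) has a positive solution by the intermediate value theorem.

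We have $x_{n+1}\le\alpha x_n+\gamma_{n+1}$ and $\ell_{n+1}\le\alpha(\ell_n+x_nx_{n+1})$. Since $\gamma_{n+1}\ge\kappa\gamma_n$ and $\alpha<\kappa^2$, it follows that

$$x_n\le C\gamma_n,\qquad\ell_n\le C\gamma_n^2,\qquad0\le\alpha_n-c_n\le C\gamma_n^2. \tag{5.3}$$

For small $\eta$, this gives $3c_n\ge1$ in the first case of the definition of $\gamma_{n+1}$, and $3c_n\ge\kappa$ in the second. So $\gamma_{n+1}\le3c_n\gamma_n$ for all $n$. By (5.2) and induction,

$$x_n\ge\tfrac32\gamma_n. \tag{5.4}$$

*Step 2: monotonicity.* Let $\Phi(r)=\frac43e^{-r}-\frac13e^{-2r}-1$. This function is nonpositive and decreasing on $[0,\infty[$, and

$$\Phi(r)+\Phi(-r)=-\tfrac43(\cosh r-1)^2\le0 .$$

We claim that

$$\Gamma_{n+1}(\sigma)\le\Phi\big(\tfrac32\gamma_{n+1}\sigma\big)\qquad(\sigma\in\mathbb R). \tag{5.5}$$

Put $y=\frac32\gamma_{n+1}$. By (5.4), the interval $[y,x_n+x_{n+1}]$ contains $x_{n+1}$ and $2y$. By (5.2), the inequality

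$$(1+c_n)f(x_{n+1})+\tfrac13f(2y)\le\tfrac43f(y)+c_nf(x_n+x_{n+1})$$

is an equality for affine $f$. It therefore holds for every convex $f$, by comparison with the chord over that interval. Taking $f(r)=e^{-\sigma r}$ proves (5.5).

Now let $2\le k<n$, $\sigma=\tau_n-\tau_k>0$ and $r=\frac32\gamma_n\sigma$. Since $\gamma_k\ge\gamma_n$, (5.5) gives $\Gamma_k(\sigma)\le\Phi(r)$ and $\Gamma_n(-\sigma)\le-\Phi(r)$. Since $\lambda_k\le\lambda_n$,

$$\frac{\Gamma_k(\sigma)}{\lambda_k}+\frac{\Gamma_n(-\sigma)}{\lambda_n}\le\Phi(r)\Big(\frac1{\lambda_k}-\frac1{\lambda_n}\Big)\le0 .$$

By (4.4) and (4.5),

$$\Big(\frac{g_n}{\lambda_n}-\frac{g_k}{\lambda_k},\,v_n-v_k\Big)=-\rho_k\rho_ne^{-\sigma^2/2}\Big(\frac{\Gamma_k(\sigma)}{\lambda_k}+\frac{\Gamma_n(-\sigma)}{\lambda_n}\Big)\ge0 .$$

Also $(g_n,v_n)=0$. Thus $[0,0]$ and the pairs $[v_n,g_n/\lambda_n]$, $n\ge2$, form a monotone set. Let $A$ be a maximal monotone extension of it. By (4.3), $u_n=v_n$ solves (1.1) with $e_n\equiv0$.

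*Step 3: growth.* We have the identity

$$Q_N(x)=\sum_{n<N}(2s_n-1)x_nx_{n+1}-\frac12\sum_{n<N}(x_{n+1}-x_n)^2-\frac{x_1^2+x_N^2}{2}.$$

Since all $\alpha_n\ge\frac13$, we have $s_{n+1}\ge\frac12$ and so $2s_n-1\ge3\delta_n$. By (5.4), $x_nx_{n+1}\ge\gamma_n^2$.

To bound the second sum, let $\bar x_n=\gamma_n/(1-\alpha_n)$, which is nonincreasing and at most $C$. By (5.2),

$$x_{n+1}-\bar x_{n+1}=\alpha_n(x_n-\bar x_n)-(\alpha_n-c_n)x_n-(\gamma_n-\gamma_{n+1})+(\bar x_n-\bar x_{n+1}).$$

The last two differences have $\ell^2$ norm at most $C$, and $(\alpha_n-c_n)x_n\le C\gamma_n^2$ by (5.3). Lemma 1.3, applied to $|x_n-\bar x_n|$, then gives

$$\sum_{n<N}(x_{n+1}-x_n)^2\le C+C\sum_{n\le N}\gamma_n^4 .$$

Combining these bounds with (4.5), (5.1) and (5.3), we obtain

$$2\log|v_N|\ge F_N(x)\ge(3-C\eta)\sum_{n<N}\delta_n\gamma_n^2-C .$$

For small $\eta$, the right side tends to infinity by (5.1). $\square$

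**Remark 5.2.** Take $\lambda_n\equiv1$ and $\alpha_n=\frac13+cn^{-r}$, with $0<c<\frac23$ and $r>0$. By Theorem 5.1, the algorithm with summable errors converges weakly for every maximal monotone operator with a zero, in every Hilbert space, if and only if $r>\frac12$.
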